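# Sharp Transfer Entropy Bounds for Langevin Systems with Additive Noise, and the Limits of Granger Causality Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Barnett, Wahl, Spychala and Seth (2025) compute Granger causality (GC) maps for Langevin systems by solving a Riccati equation at each point of phase space, and leave open how the averaged map relates to the transfer entropy (TE) rate. We answer this for stationary systems with constant non-degenerate noise, finite moments and a Jacobian of polynomial growth. A single Riccati equation, built from the mean and variance of the Jacobian, confines the TE rate to an explicit interval at every noise level. If the source block of the mean Jacobian is stable and the dimensions of the other variables are unrestricted, every point of the interval is attained. For the total transfer out of a univariate source under isotropic noise, we obtain closed-form bounds and an error estimate for the GC map. Three-variable examples with phase coordinates show that the map can be too large or too small by any factor. They also show that no map which inspects the drift within a bounded distance of each point can approximate the TE rate to within a constant factor. For the Lorenz system with isotropic noise of any positive intensity, the GC map strictly underestimates the total transfer out of each variable.

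## 1 Introduction

For Gaussian processes, Granger causality (GC) equals twice the transfer entropy (TE) of Schreiber (2000), as shown by Barnett et al. (2009). For linear diffusions both rates come from a Riccati equation (Newton, 2016; Chetrite et al., 2019). For a nonlinear diffusion, the TE rate is the error of a nonlinear filter, which is in general infinite-dimensional. It can be estimated by Monte Carlo (Das and ten Wolde, 2024), or expanded perturbatively for weak bilinear coupling (Das and ten Wolde, 2026).

GC maps (Wahl et al., 2016, 2017) avoid the filter. The dynamics are linearised at each point of phase space, and the resulting GC values are averaged over the stationary distribution. Barnett et al. (2025), henceforth BWSS, give an exact formula for the local value, in terms of a continuous-time algebraic Riccati equation (CARE), which also covers unstable regions. They ask whether the average agrees with the TE rate outside the linear case.

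Here we determine how much of that agreement survives. We average first and solve one CARE afterwards, with an extra term for the variance of the Jacobian. This gives two-sided bounds on the TE rate that hold however strong the nonlinearity. We then show that the remaining uncertainty is intrinsic: neither a better use of these averages nor a better local map can remove it.

The closest earlier work is in filtering theory. Bobrovsky and Zakai (1976) bounded the filtering error of a nonlinear diffusion from below by that of an equivalent linear system. Our CARE is the stationary form of their equation, and the lower bound of Theorem 1 adapts their argument to a function of the state (cf. Gill and Levit, 1995) in a system with feedback. For the upper bound we apply the entropy inequality of Efroimovich (1979; see Aras et al., 2019) to the whole path of the source, and evaluate the Fisher information by the recursion of Tichavský et al. (1998). Barletta and Rini (2017) used that recursion to bound the capacity of a phase-noise channel. The lower bound of Theorem 3 uses a discrete version of the entropy balance of Mayer-Wolf and Zakai (1984). To our knowledge, the two-sided TE bounds, their optimality and the obstruction to local maps are new.

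For the stationary, additive-noise systems specified below, our contributions are thus: (i) bounds on the conditional TE rate, which are optimal in a dimension-free sense when the mean source block is stable (Theorems 1 and 2); (ii) an error estimate for GC maps with a univariate source and isotropic noise (Theorem 3); and (iii) examples showing that GC maps, and all other local maps, can miss the TE rate by an arbitrary factor (Theorems 4 and 5).

## 2 Transfer entropy rate for Langevin processes

We consider the system

$$dy(t)=f(y(t))\,dt+dw(t),\qquad dw(t)\sim\mathcal N(0,\Sigma\,dt), \tag{1}$$

with Jacobian $J=\nabla f$. The following is assumed throughout.

**(H)** The matrix $\Sigma$ is constant and positive-definite, $f$ is smooth, $J$ grows at most polynomially, and $y(t)$ is a stationary solution with finite moments of all orders.

As in BWSS, $y$ is partitioned into a target $y_1$, a conditioning variable $y_2$ (possibly empty) and a source $y_3$. Subscript $\mathsf R$ denotes the pair $(1,2)$, and $*$ denotes all three indices. When $\Sigma=\nu I$, we also allow coordinates of $y_{\mathsf R}$ to be *phases*: $f$ is periodic in them and they are read modulo the period. Their increments are always taken unwrapped.

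Write $\mathbf I$ for mutual information and $y[0,t]$ for a path. The TE rate is

$$\mathcal T_{3\to1|2}=\lim_{t\to\infty}\lim_{h\to0}\frac1h\,\mathbf I\big(y_1(t+h)-y_1(t)\,;\,y_3[0,t]\ \big|\ y_{\mathsf R}[0,t]\big). \tag{2}$$

This is the definition used by BWSS, with a long history. The limits exist by Appendix A. We write $\mathcal T_{3\to\mathsf R}$ when all of $y_{\mathsf R}$ is the target.

Our bounds use two stationary averages, the mean Jacobian and the variance of its source columns:

$$A=\mathbb E J,\qquad V=\mathbb E\big[(J_{*3}-A_{*3})^{\mathsf T}\Sigma^{-1}(J_{*3}-A_{*3})\big].$$

**Theorem 1.** *Under (H), the CARE*

$$A_{33}P+PA_{33}^{\mathsf T}+\Sigma_{33}=(PA_{\mathsf R3}^{\mathsf T}+\Sigma_{3\mathsf R})\,\Sigma_{\mathsf{RR}}^{-1}\,(PA_{\mathsf R3}^{\mathsf T}+\Sigma_{3\mathsf R})^{\mathsf T}+PVP \tag{3}$$

*has a unique positive-semidefinite solution $P$, which is stabilising. With $L=\operatorname{tr}[\Sigma_{11}^{-1}A_{13}PA_{13}^{\mathsf T}]$,*

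$$L\ \le\ 2\mathcal T_{3\to1|2}\ \le\ L+\operatorname{tr}[VP]. \tag{4}$$

*Proof.* See Appendix B. ∎

No narrower interval can be deduced from these averages, at least without reference to dimension.

**Theorem 2.** *Let $\Sigma=I$, and take any Hurwitz-stable $A_{33}$, any $A_{13}$ and $A_{23}$, and any positive-semidefinite $V$. Every point of the interval (4) is the value of $2\mathcal T_{3\to1|2}$ for some system satisfying (H) with these averages, where $A_{13}$ and $A_{23}$ are padded with zero rows.*

*Proof.* See Appendix C. ∎

Three remarks on Theorem 1 follow.

1. If $V=0$, then (3) is the CARE of BWSS and (4) is their identity between GC and TE. Only the source columns of $J$ need be constant for this.
2. No stability or detectability condition is imposed. Stationarity alone makes (3) solvable.
3. The slack is shared between targets. With $\Sigma=I$, the proof shows that the excesses over the lower bounds, summed over all coordinates of $y_{\mathsf R}$, total at most $\operatorname{tr}[VP]$.

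For the total transfer out of a single variable, the bounds have a closed form and the lower one can be raised.

**Theorem 3.** *Assume (H), $\Sigma=\nu I$ and $\dim y_3=1$. Let $u=J_{*3}$ be the source column of the Jacobian and $a=J_{33}$. Then*

$$\mathbb Ea+|\mathbb Eu|\ \le\ 2\mathcal T_{3\to\mathsf R}\ \le\ \mathbb Ea+\big(\mathbb E|u|^2\big)^{1/2}. \tag{5}$$

*Proof.* See Appendix B. ∎

## 3 Limits of Granger causality maps

The GC map of BWSS assigns to a point $y$ the value $L$ obtained from the stabilising solution of (3) with $A=J(y)$ and $V=0$. It is defined where $(J_{33},J_{\mathsf R3})$ is detectable.¹ The global GC rate $\mathcal R_{3\to1|2}$ is its stationary mean.

In the setting of Theorem 3, detectability means that $J_{\mathsf R3}\ne0$ or $a<0$. Solving the quadratic CARE then gives the local value $a+|u|$ for the target $y_{\mathsf R}$.

**Corollary 1.** *In the setting of Theorem 3, suppose that detectability holds almost everywhere. Then $\mathcal R_{3\to\mathsf R}=\mathbb Ea+\mathbb E|u|$, and*

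$$\big|\mathcal R_{3\to\mathsf R}-2\mathcal T_{3\to\mathsf R}\big|\ \le\ \big(\mathbb E|u|^2\big)^{1/2}-|\mathbb Eu|. \tag{6}$$

*Proof.* Since $|\mathbb Eu|\le\mathbb E|u|\le(\mathbb E|u|^2)^{1/2}$, both rates lie in the interval (5). ∎

When $\mathbb Eu\neq0$, the right side of (6) is at most $\mathbb E|u-\mathbb Eu|^2/(2|\mathbb Eu|)$. The map is therefore accurate up to second-order terms in the fluctuations of the Jacobian.

Both ends of (5) can be approached without changing the GC map at all. Let $c$ be any smooth $2\pi$-periodic function, write $\langle\cdot\rangle$ for the mean over a period, and let $F$ be a periodic primitive of $c-\langle c\rangle$. With $y_2$ a phase and $\Sigma=\nu I$, consider

$$\begin{aligned}
dy_1&=[-y_1+\langle c\rangle y_3+F(y_2+y_3)]\,dt+dw_1,\\
dy_2&=\omega\,dt+dw_2,\\
dy_3&=-y_3\,dt+dw_3 .
\end{aligned} \tag{7}$$

**Theorem 4.** *For the system (7), neither the Jacobian field nor its stationary distribution depends on $(\nu,\omega)$, and $\mathcal R_{3\to1|2}=\langle\sqrt{1+c^2}\rangle-1$. However,*

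$$2\mathcal T_{3\to1|2}\ \longrightarrow\ \begin{cases}\sqrt{1+\langle c\rangle^2}-1&\text{as }\nu\to\infty,\\[2pt] \sqrt{1+\langle c^2\rangle}-1&\text{as }\nu\to0\text{ and }\omega\to\infty,\end{cases}$$

*and these limits are the two bounds in (5).*

*Proof.* See Appendix C. ∎

For this family, then, knowing the entire distribution of the Jacobian does not narrow (5). Taking $c=\kappa\cos$, with $\kappa$ and then $\nu$ large, gives $\mathcal R\ge1/\varepsilon$ and $2\mathcal T\le\varepsilon$. Taking for $c$ a narrow spike, with $\langle|c|\rangle$ small and $\langle c^2\rangle$ large, gives $\mathcal R\le\varepsilon$ and, in the second limit, $2\mathcal T\ge1/\varepsilon$.

One might hope to correct the map using the drift itself, its higher derivatives, or its behaviour nearby. Define a *local map of range $r$* to be any nonnegative measurable function of a point $y$ and of the restriction of $f$ to the ball of radius $r$ about $y$. It may also depend arbitrarily on the phase space, on $\Sigma$ and on the stationary distribution. Its *global value* is its stationary mean.

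**Theorem 5.** *For all $r,\varepsilon>0$ there are two finite families $\mathcal A$ and $\mathcal B$ of three-variable systems satisfying (H), with $y_1,y_2$ phases and $\Sigma=I$, that share one phase space and one stationary distribution, and such that:*

*(i) $2\mathcal T_{3\to1|2}\ge1/\varepsilon$ throughout $\mathcal A$, and $2\mathcal T_{3\to1|2}\le\varepsilon$ throughout $\mathcal B$;*

*(ii) on each ball of radius $r$, the drift has the same distribution whether the system is drawn uniformly from $\mathcal A$ or from $\mathcal B$.*

*Consequently, for every local map of range $r$, either some system has global value at most $1$ and $2\mathcal T_{3\to1|2}\ge1/\varepsilon$, or some system has global value above $1$ and $2\mathcal T_{3\to1|2}\le\varepsilon$.*

*Proof.* See Appendix C. ∎

In the construction, the source is coupled to the target in short bursts. Evenly spaced bursts transmit a great deal. The same bursts placed in one block transmit little, because the source is already well estimated when most of them occur. A local map sees at most one burst at a time.

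¹ BWSS also take $J$ invertible, to remove the constant term of the linearisation. A constant drift does not affect prediction errors and their formula does not involve $J^{-1}$, so we omit this condition.

### 3.1 Example: the Lorenz system

BWSS illustrate their maps on the drift

$$f(y)=\big(\sigma(y_2-y_1),\ \ y_1(\rho-y_3)-y_2,\ \ y_1y_2-\beta y_3\big),\qquad \sigma,\rho,\beta>0 .$$

For source $y_j$, let $\alpha_j=-J_{jj}$, and let $q_j$ be the sum of squares of the other entries in column $j$ of $J$:

$$(\alpha_1,\alpha_2,\alpha_3)=(\sigma,1,\beta),\qquad (q_1,q_2,q_3)=\big((\rho-y_3)^2+y_2^2,\ \ \sigma^2+y_1^2,\ \ y_1^2\big).$$

Write $[j]$ for the two indices other than $j$.

**Proposition 1.** *For the stationary Lorenz system with $\Sigma=\nu I$, for every $\nu>0$ and every $j$,*

$$\mathcal R_{j\to[j]}=\mathbb E\sqrt{\alpha_j^2+q_j}-\alpha_j\ <\ 2\mathcal T_{j\to[j]}\ \le\ \sqrt{\alpha_j^2+\mathbb Eq_j}-\alpha_j .$$

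*Proof.* See Appendix D. ∎

Since $f_1$ does not involve $y_3$, the case $j=3$ concerns a single edge of the Granger-causal graph: $\mathcal R_{3\to2|1}<2\mathcal T_{3\to2|1}$.

## 4 Discussion

Under (H), the identity between GC and TE extends to nonlinear systems as the interval (4). Computing the interval requires two stationary averages and one CARE. In the setting of Corollary 1, the same averages certify the accuracy of a GC map. When the interval is wide, the TE rate can depend on how the local dynamics are arranged along trajectories, and Theorem 5 shows that no local map recovers this in general.

*Limitations:* We treat additive noise only. Theorem 2 enlarges the target and conditioning variables, and Theorems 4 and 5 use phase coordinates. When $J_{33}$ fluctuates, the upper bound in (4) does not vanish with the coupling, so it can be loose for a particular weakly coupled system.

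*Future directions:* For the family (7), the supremum and infimum of the TE rate are fixed by two moments of the Jacobian. We do not know the corresponding extremes for a general prescribed distribution of the Jacobian, with $J_{33}$ non-constant. Bounds that also use temporal correlations of $J$ would escape Theorem 5, and might narrow (4).

## Appendices

## A Transfer entropy as a filtering error

Write $\Sigma=\Lambda\Lambda^{\mathsf T}$ with $\Lambda$ block lower-triangular, and replace $y$ by $\Lambda^{-1}y$. This preserves (2). It sends $J_{*3}$ to $\Lambda^{-1}J_{*3}\Lambda_{33}$ and $V$ to $\Lambda_{33}^{\mathsf T}V\Lambda_{33}$. Under $P\mapsto\Lambda_{33}^{-1}P\Lambda_{33}^{-\mathsf T}$, it also preserves (3) and both bounds in (4). We may therefore take $\Sigma=I$, in which case (3) reads

$$A_{33}P+PA_{33}^{\mathsf T}+I=PQP,\qquad Q=A_{\mathsf R3}^{\mathsf T}A_{\mathsf R3}+V. \tag{A1}$$

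Let $\mathcal F_t$ be generated by $y_{\mathsf R}[0,t]$. Let $M(t)$ be the error covariance of the least-squares estimate of $f_{\mathsf R}(y(t))$ from $\mathcal F_t$. Let $M_0(t)$ be the same when $y(0)$ is also known. The next lemma is a form of the familiar relation between directed information and causal estimation (cf. Weissman et al., 2013).

**Lemma 1.** *$M(t)$ decreases and $M_0(t)$ increases to a common limit $M$. Moreover, $2\mathcal T_{3\to1|2}=\operatorname{tr}M_{11}$, $2\mathcal T_{3\to\mathsf R}=\operatorname{tr}M$, and*

$$\mathbf I\big(w_3[0,T]\,;\,y_{\mathsf R}[0,T]\ \big|\ y(0)\big)=\tfrac12\int_0^T\operatorname{tr}M_0(t)\,dt. \tag{A2}$$

*Proof.* We use the following identity (Duncan, 1970; Kadota et al., 1971; Liptser and Shiryaev, 2001). Let $dX=b\,dt+dW$ with $\mathbb E\int_0^T|b|^2dt<\infty$. Let $\mathcal G$ be part of the initial $\sigma$-field of a filtration to which $b$ is adapted and for which $W$ is a Wiener process, with $X(0)$ being $\mathcal G$-measurable. Then the law of $X-X(0)$ given $\mathcal G$ has mean relative entropy

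$$\tfrac12\int_0^T\mathbb E\,\big|\mathbb E[b(t)\mid\mathcal G,X[0,t]]\big|^2dt$$

with respect to Wiener measure.

Apply this to $X=y_{\mathsf R}$, with $\mathcal G$ generated in turn by $y_{\mathsf R}(0)$, by $y(0)$, and by $(y(0),w_3)$. In the last case $\mathcal G$ and $X[0,t]$ determine $y(t)$. Taking differences gives (A2) and

$$\mathbf I\big(y_3(0);y_{\mathsf R}[0,T]\mid y_{\mathsf R}(0)\big)=\tfrac12\int_0^T\operatorname{tr}[M(t)-M_0(t)]\,dt .$$

By the Markov property, the left side is at most $\mathbf I(y_3(0);y_{\mathsf R}[0,1],y_3(1)\mid y_{\mathsf R}(0))$. Compare with the process in which $y_{\mathsf R}$ has no drift and $y_3$ has constant drift $-y_3(0)$. For that process the law of $(y_{\mathsf R}[0,1],y_3(1))$ does not depend on $y_3(0)$. The information is therefore at most

$$\tfrac12\,\mathbb E\int_0^1\big(|f_{\mathsf R}|^2+|f_3+y_3(0)|^2\big)dt<\infty .$$

Stationarity shows that $M(t)$ decreases. Stationarity and the Markov property show that $M_0(t)$ increases. Their difference is positive-semidefinite with integrable trace, so the limits agree.

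It remains to evaluate the inner limit in (2). Fix $t$, let $\hat f_1=\mathbb E[f_1(y(t))\mid\mathcal F_t]$, and let $\mathbf I_h$ be the information in (2). Comparison with a Wiener process of constant drift $\hat f_1$ gives

$$\mathbf I_h\le\tfrac12\int_t^{t+h}\mathbb E|f_1(y(\tau))-\hat f_1|^2d\tau=\tfrac h2\operatorname{tr}M_{11}(t)+o(h).$$

For the converse, put $\zeta=h^{-1/2}(y_1(t+h)-y_1(t))$. Then $\zeta=Z+\sqrt h\,f_1(y(t))+o(\sqrt h)$ in $L^2$, with $Z$ standard normal and independent of $y[0,t]$. Let $v$ be a bounded function of $y[0,t]$ with $\mathbb E[v\mid\mathcal F_t]=0$. Let $\kappa$ be a smooth, odd, compactly supported function, applied coordinatewise, and set $\psi=\sqrt h\,v^{\mathsf T}\kappa(\zeta)$.

The Donsker–Varadhan inequality gives $\mathbf I_h\ge\mathbb E\psi-\log\tilde{\mathbb E}e^\psi$, where under $\tilde{\mathbb E}$ the variables $\zeta$ and $y[0,t]$ are independent given $\mathcal F_t$. Since $\tilde{\mathbb E}\psi=0$, Taylor expansion yields

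$$\liminf_{h\to0}\mathbf I_h/h\ \ge\ \mathbb E\kappa'(Z_1)\,\mathbb E[v^{\mathsf T}f_1]-\tfrac12\,\mathbb E\kappa(Z_1)^2\,\mathbb E|v|^2 .$$

As $\kappa$ approaches the identity and $v\to f_1-\hat f_1$ in $L^2$, the right side tends to $\frac12\operatorname{tr}M_{11}(t)$. The same argument applies to the target $y_{\mathsf R}$. ∎

We shall also use the lower semicontinuity of mutual information under weak convergence of joint laws.

## B Proof of Theorems 1 and 3

*Discretisation.* Fix $T$. Multiply $f$ by a smooth cutoff $\chi(y/N)$ in the non-phase coordinates, equal to $1$ on the ball of radius $N$. The resulting drift $\bar f$ and its Jacobian $\bar J$ are bounded by a power of $N$. The modified solution agrees with $y$ until $y$ leaves the ball. By (H), $\sup_{t\le T}|y(t)|$ has all moments, so the probability of leaving decays faster than any power of $N$.

For each $N$, run the Euler scheme for $\bar f$ with step $\Delta=T/K$, using the same $y(0)$ and $w$. Write $x_k$ and $s_k$ for its reduced and source parts:

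$$x_{k+1}=x_k+\Delta\bar f_{\mathsf R,k}+\sqrt\Delta\,\xi_k,\qquad s_{k+1}=s_k+\Delta\bar f_{3,k}+\sqrt\Delta\,\eta_k .$$

Here $\xi_k,\eta_k$ are independent standard normal vectors, and subscript $k$ on $\bar f$ or $\bar J$ means evaluation at $(x_k,s_k)$. For fixed $N$ the scheme converges as $\Delta\to0$, and $\bar f,\bar J$ are bounded and uniformly continuous. Taking $\Delta$ small enough for each $N$, we obtain a sequence of schemes along which $\Delta\sup|\bar J|\to0$ and

$$\sup_{t\le T}\mathbb E\Big(|\bar f_{\lfloor t/\Delta\rfloor}-f(y(t))|^2+|\bar J_{\lfloor t/\Delta\rfloor}-J(y(t))|^2\Big)\to0. \tag{B1}$$

It follows that the interpolated schemes converge to $y$ uniformly on $[0,T]$, in mean square. Limits below are along this sequence.

*Fisher information of the source path.* Let $p$ be the density of $(x,s)=(x_k,s_k)_{k=1}^K$ given $y(0)$. It is a smooth product of Gaussian kernels. For a deterministic direction $\varphi=(\varphi_1,\dots,\varphi_K)$ in the variable $s$, with $\varphi_0=0$,

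$$Z_\varphi:=-\partial_\varphi\log p=\sum_{k=0}^{K-1}\Big[\Delta^{-1/2}\eta_k^{\mathsf T}(\varphi_{k+1}-\varphi_k-\Delta\bar J_{33,k}\varphi_k)-\Delta^{1/2}\xi_k^{\mathsf T}\bar J_{\mathsf R3,k}\varphi_k\Big].$$

The terms are martingale differences. Hence $\mathbb EZ_\varphi^2=\varphi^{\mathsf T}\mathcal I\varphi$, where

$$\varphi^{\mathsf T}\mathcal I\varphi=\sum_{k=0}^{K-1}\Big[\Delta^{-1}|\varphi_{k+1}-(I+\Delta A_k)\varphi_k|^2+\Delta\,\varphi_k^{\mathsf T}Q_k\varphi_k\Big],$$

$$A_k=\mathbb E\bar J_{33,k},\qquad Q_k=\mathbb E\big[(\bar J_{33,k}-A_k)^{\mathsf T}(\bar J_{33,k}-A_k)+\bar J_{\mathsf R3,k}^{\mathsf T}\bar J_{\mathsf R3,k}\big].$$

By (B1), $A_k\to A_{33}$ and $Q_k\to Q$ uniformly in $k$.

The matrix $\mathcal I$ is the posterior precision of a linear Gaussian model. Its state obeys $z_0=0$ and $z_{k+1}=(I+\Delta A_k)z_k+\sqrt\Delta\,\eta_k$, and one observes $(\Delta Q_k)^{1/2}z_k$ in standard normal noise for $k<K$. The Kalman prediction covariances of this model are $P_0=0$ and

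$$P_{k+1}=(I+\Delta A_k)P_k(I+\Delta Q_kP_k)^{-1}(I+\Delta A_k)^{\mathsf T}+\Delta I .$$

The prior precision has the same determinant as $\Delta^{-1}I$. Computing the mutual information of the model by the chain rule therefore gives the second of the identities

$$(\mathcal I^{-1})_{KK}=P_K,\qquad \log\det(\Delta\mathcal I)=\sum_{k<K}\log\det(I+\Delta Q_kP_k). \tag{B2}$$

The $P_k$ are bounded by the prior covariances, and $P_{\lfloor t/\Delta\rfloor}$ converges uniformly to the solution of

$$\dot P(t)=A_{33}P(t)+P(t)A_{33}^{\mathsf T}+I-P(t)QP(t),\qquad P(0)=0. \tag{B3}$$

*The lower bound.* Let $G$ be $\bar f_{\mathsf R,K}$ or $s_K$, let $v$ be a fixed vector, and let $\gamma$ be a bounded function of $(y(0),x)$. Put $b=\mathbb E[\partial G/\partial s_K]^{\mathsf T}v$ and $\varphi=\mathcal I^{-1}(0,\dots,0,b)$. Integration by parts in $s$ gives

$$\mathbb E[(v^{\mathsf T}G-\gamma)Z_\varphi]=b^{\mathsf T}\varphi_K=b^{\mathsf T}P_Kb=\mathbb EZ_\varphi^2 .$$

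By Cauchy–Schwarz, $\mathbb E(v^{\mathsf T}G-\gamma)^2\ge b^{\mathsf T}P_Kb$.

Take for $\gamma$ a bounded continuous function of $y(0)$ and finitely many values of the reduced path, and pass to the limit. Such functions are dense in the relevant $L^2$ space, so

$$M_0(T)\succeq A_{\mathsf R3}P(T)A_{\mathsf R3}^{\mathsf T},\qquad \mathbb E[y_3y_3^{\mathsf T}]\succeq P(T). \tag{B4}$$

*Solvability of the CARE.* The derivative $\dot P(t)$ solves a homogeneous Lyapunov differential equation with initial value $I$, so it is positive-definite. By (B4), $P(t)$ is bounded. It therefore converges to a solution $P$ of (A1).

Any positive-semidefinite solution satisfies

$$(A_{33}-PQ)P+P(A_{33}-PQ)^{\mathsf T}=-I-PQP .$$

Testing against a left eigenvector shows that $A_{33}-PQ$ is Hurwitz-stable. The difference $D$ of two such solutions $P',P''$ satisfies $(A_{33}-P'Q)D+D(A_{33}-P''Q)^{\mathsf T}=0$, so $D=0$.

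*The upper bound.* Let $\mathbf H$ denote differential entropy. Given $y(0)$, the pair $(x,s)$ has entropy $K\mathbf H(\sqrt\Delta\xi_0)+K\mathbf H(\sqrt\Delta\eta_0)$. Given $y(0)$ and $\eta$, the path $x$ has entropy $K\mathbf H(\sqrt\Delta\xi_0)$. Therefore

$$\mathbf I(\eta;x\mid y(0))=K\mathbf H(\sqrt\Delta\eta_0)-\mathbf H(s\mid x,y(0)).$$

Efroimovich's inequality bounds a conditional entropy in terms of the mean Fisher matrix:

$$\mathbf H(s\mid x,y(0))\ge\tfrac12\log\det(2\pi e\,\mathcal I^{-1}).$$

(It follows from the determinant form of the inequality of Stam (1959), applied to each conditional density, and the concavity of $\log\det$.) With (B2), we obtain

$$\mathbf I(\eta;x\mid y(0))\le\tfrac12\log\det(\Delta\mathcal I)\le\tfrac12\sum_{k<K}\Delta\operatorname{tr}[Q_kP_k].$$

The left side equals $\mathbf I(w_3[0,T];x,y(0))$, because $w_3$ is independent of $y(0)$ and enters $x$ only through $\eta$. Lower semicontinuity and (A2) now give

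$$\int_0^T\operatorname{tr}M_0(t)\,dt\le\int_0^T\operatorname{tr}[QP(t)]\,dt .$$

Letting $T\to\infty$ here and in (B4), we find that

$$E:=M-A_{\mathsf R3}PA_{\mathsf R3}^{\mathsf T}\succeq0,\qquad \operatorname{tr}E\le\operatorname{tr}[VP].$$

By Lemma 1, $2\mathcal T_{3\to1|2}=L+\operatorname{tr}E_{11}$. Since $0\le\operatorname{tr}E_{11}\le\operatorname{tr}E$, Theorem 1 follows. ∎

*Proof of Theorem 3.* Rescaling to $\Sigma=I$ leaves the values of $J$ unchanged. For a univariate source, (A1) gives $QP=\mathbb Ea+\sqrt{(\mathbb Ea)^2+Q}$, and $(\mathbb Ea)^2+Q=\mathbb E|u|^2$. So the upper bound is $\operatorname{tr}M\le QP$, which was proved above.

For the lower bound, let $\mathcal G_k$ be generated by $y(0),x_1,\dots,x_k$, and define

$$H_k=\mathbf H(s_k\mid\mathcal G_k),\qquad m_k=\mathbb E\big|\bar f_{\mathsf R,k}-\mathbb E[\bar f_{\mathsf R,k}\mid\mathcal G_k]\big|^2,\qquad j_k=\mathbb E\big(\partial_{s_k}\log p(s_k\mid\mathcal G_k)\big)^2 .$$

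One step of the scheme changes the conditional entropy in three stages.

1. Observing $x_{k+1}$ lowers it by $\mathbf I(s_k;x_{k+1}\mid\mathcal G_k)$. This is at most $\Delta m_k/2$, by the Gaussian maximum-entropy bound.
2. The map $s\mapsto s+\Delta\bar f_3(x_k,s)$ is a diffeomorphism for small $\Delta\sup|\bar J|$. It adds $\mathbb E\log(1+\Delta\bar J_{33,k})=\Delta A_k+O(\Delta^2)$.
3. Adding $\sqrt\Delta\,\eta_k$ raises the entropy by at least $\Delta j_{k+1}/2$. This follows from de Bruijn's identity, since Fisher information decreases under Gaussian convolution.

Thus

$$H_{k+1}-H_k\ge\tfrac\Delta2\,(2A_k-m_k+j_{k+1})-O(\Delta^2). \tag{B5}$$

Fix $m>\operatorname{tr}M$. Approximating the optimal estimator by bounded continuous functions, as above, gives $\limsup m_{\lfloor t/\Delta\rfloor}\le\operatorname{tr}M_0(t)<m$. Integration by parts and Cauchy–Schwarz give $|\mathbb E\bar J_{\mathsf R3,k}|^2\le m_kj_k$. Hence $\liminf j_{\lfloor t/\Delta\rfloor}\ge|A_{\mathsf R3}|^2/m$.

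We also need the entropy at the two ends. The maximum-entropy bound gives $H_K\le\frac12\log(2\pi e\,\mathbb Es_K^2)$. For the scheme stopped at step $k$, we have $\mathbb E[Z_\varphi\mid s_k,\mathcal G_k]=-\varphi_k\,\partial_{s_k}\log p(s_k\mid\mathcal G_k)$. The earlier choice of $\varphi$ with $b=1$ then gives $j_k\le1/P_k$, so $H_k\ge\frac12\log(2\pi eP_k)$ by Efroimovich's inequality.

Sum (B5) from $k=\lfloor1/\Delta\rfloor$ to $K-1$. The $m_k$ are uniformly bounded, so Fatou's lemma gives

$$(T-1)\Big(2\mathbb Ea-m+\frac{|A_{\mathsf R3}|^2}{m}\Big)\le\log\frac{\mathbb Ey_3^2}{P(1)} .$$

As $T$ is arbitrary, $m^2-2m\,\mathbb Ea-|A_{\mathsf R3}|^2\ge0$. Since $m>0$, this forces

$$m\ge\mathbb Ea+\sqrt{(\mathbb Ea)^2+|A_{\mathsf R3}|^2}=\mathbb Ea+|\mathbb Eu| .$$

Letting $m\downarrow\operatorname{tr}M$ completes the proof. ∎

## C Proof of Theorems 2, 4 and 5

*Proof of Theorem 2.* Let $z$ be a scalar Ornstein–Uhlenbeck process with unit noise and standard normal stationary law. Put $\theta=2\pi\Phi(z)$, where $\Phi$ is the normal distribution function, and

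$$\Gamma(z)=\begin{bmatrix}\cos\theta\;V^{1/2}\\ \sin\theta\;V^{1/2}\end{bmatrix}.$$

Then $\mathbb E\Gamma=0$, and $\Gamma^{\mathsf T}\Gamma=V$ identically. For $\lambda\in[0,1]$, take $y_2=(y_2',z)$ and

$$f_1=-y_1+\begin{bmatrix}A_{13}\\ \sqrt\lambda\,\Gamma\end{bmatrix}y_3,\qquad f_2'=-y_2'+\begin{bmatrix}A_{23}\\ \sqrt{1-\lambda}\,\Gamma\end{bmatrix}y_3,\qquad f_3=A_{33}y_3 .$$

This is a cascade of stable linear equations with bounded coefficients. It satisfies (H) and has the prescribed averages.

Given $y(0)$ and the path of $z$, the system is linear and Gaussian. Its observation matrix $C(t)$ satisfies $C^{\mathsf T}C=Q$ at all times, so its Kalman–Bucy covariance is exactly the solution of (B3). The target block of $M_0(t)$ therefore has trace $\operatorname{tr}[(A_{13}^{\mathsf T}A_{13}+\lambda V)P(t)]$. By Lemma 1, $2\mathcal T_{3\to1|2}=L+\lambda\operatorname{tr}[VP]$. ∎

In the remaining examples $f_2$ is constant, so $\mathcal T_{3\to1|2}=\mathcal T_{3\to\mathsf R}$; we write $\mathcal T$ for both. We put $s=y_3/\sqrt\nu$, $B=w_3/\sqrt\nu$ and $W=w_1/\sqrt\nu$, so that $ds=-s\,dt+dB$.

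**Lemma 2.** *Fix a smooth periodic function $c$, and let $q=\langle c^2\rangle$. Consider a sequence of systems satisfying (H), with $\Sigma=\nu I$, $\nu\le1$, $f_2=\omega\to\infty$ and $f_3=-y_3$. Suppose that in each system an $\mathcal F_t$-adapted process $X$ satisfies*

$$dX=[c(y_2)s+e(t)]\,dt+dW,$$

*where $\sup_t\mathbb Ee(t)^2\to0$. Then $\liminf2\mathcal T\ge\sqrt{1+q}-1$.*

*Proof.* Assume $q>0$ and fix $T$. Let $G$ be a periodic primitive of $c^2-q$. By Itô's formula,

$$\omega\int_0^t(c(y_2)^2-q)\,d\tau=G(y_2(t))-G(y_2(0))-\frac\nu2\int_0^tG''d\tau-\int_0^tG'dw_2 .$$

Hence $\int_0^tc(y_2)^2d\tau\to qt$ uniformly on $[0,T]$, in probability.

Consider the observable process

$$\Xi(t)=\int_0^tc(y_2)\,dX=\int_0^tc^2s\,d\tau+\int_0^tce\,d\tau+\int_0^tc\,dW .$$

Since $c$ is bounded and $s$ is continuous, the first term differs from $q\int_0^ts\,d\tau$ by a quantity tending uniformly to zero in probability. The second term tends to zero. Given $y_2$, $s(0)$ and $B$, the third is a Wiener process run with the clock $\int_0^tc^2d\tau$. So $(s(0),B,\Xi)$ converges in law to the linear model $d\Xi=qs\,dt+\sqrt q\,dW'$, with $W'$ independent of $(s(0),B)$.

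Lemma 1 and data processing give $T\mathcal T\ge\mathbf I(B;\Xi,s(0))$. By lower semicontinuity, and (A2) for the linear model,

$$\liminf2\mathcal T\ge\frac1T\int_0^Tq\,p(t)\,dt,\qquad \dot p=1-2p-qp^2,\quad p(0)=0 .$$

As $T\to\infty$, the right side tends to $\sqrt{1+q}-1$. ∎

*Proof of Theorem 4.* The Jacobian of (7) is a fixed function of $y_2+y_3$ modulo $2\pi$. This phase is uniform, because $y_2$ is uniform and independent of $y_3$. The source column is $(c(y_2+y_3),0,-1)^{\mathsf T}$. This gives the stated GC rate and identifies the bounds (5).

Define an observable process $X$ by

$$dX=\nu^{-1/2}\big(dy_1+[y_1-F(y_2)]\,dt\big)=\Big[\langle c\rangle s+\frac{F(y_2+\sqrt\nu s)-F(y_2)}{\sqrt\nu}\Big]dt+dW .$$

The bracket differs from $c(y_2)s$ by at most $\frac12\sqrt\nu\,s^2\sup|F''|$. So as $\nu\to0$ and $\omega\to\infty$, Lemma 2 and the upper bound in (5) give the second limit.

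The bracket also differs from $\langle c\rangle s$ by at most $2\nu^{-1/2}\sup|F|$. Apply to $X$ the constant-gain Kalman–Bucy filter for the observation drift $\langle c\rangle s$. This filter is exponentially stable, so the perturbation changes its output by $O(\nu^{-1/2})$. Its error bounds the optimal error from above, and hence

$$2\mathcal T\le\sqrt{1+\langle c\rangle^2}-1+O(\nu^{-1/2}).$$

With the lower bound in (5), this gives the first limit. ∎

*Proof of Theorem 5.* Let $k$ be a large integer, $N$ a multiple of $k$, and $d=2r+2$. Choose a smooth bump $b$ supported in $(0,1)$ with $d^{-1}\int b^2=k^{3/2}$. Let $y_1$ be a phase of period $2\pi$, and $y_2$ a phase of period $\ell=Nd$. For $S\subset\mathbb Z_N$, put

$$c_S(y_2)=\sum_{i\in S}b(y_2-id),\qquad f=\big(c_S(y_2)\,y_3,\ \omega,\ -y_3\big).$$

For every $S$, the product of the two uniform laws and $\mathcal N(0,\frac12)$ is stationary, and (H) holds.

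Let $\mathcal A$ correspond to the translates of $S=k\mathbb Z_N$, and $\mathcal B$ to the translates of $S=\{0,\dots,N/k-1\}$. In both families $\langle c_S^2\rangle=k^{1/2}$. A ball of radius $r$ meets the support of at most one of the $N$ possible bumps. That bump is present with probability $1/k$ in either family, which proves (ii).

Translation does not change $\mathcal T$, so one member of each family suffices for (i). For $\mathcal A$, the function $c_S$ has period $kd$ and does not depend on $N$. Apply Lemma 2 with $X$ the unwrapped $y_1$ and $e=0$. For $k\ge16$ we have $\sqrt{1+k^{1/2}}-1>\frac12k^{1/4}$, so we may fix $\omega$ such that

$$2\mathcal T\ge\tfrac12k^{1/4}\quad\text{for all }N .$$

For $\mathcal B$, condition on $y(0)$ and the path of $y_2$. The Kalman–Bucy filter gives $\operatorname{tr}M_0(t)=\mathbb E[c_S^2p]$, where

$$\dot p=1-2p-c_S(y_2)^2p^2,\qquad p(0)=0,\qquad 0\le p\le\tfrac12 .$$

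Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on the arc $[0,\ell/k]$ and zero beyond unit distance from it, whose first two derivatives are bounded by an absolute constant. Then $\chi=1$ wherever $c_S\ne0$. Itô's formula for $\chi(y_2)p$ gives

$$\frac1T\int_0^T\mathbb E[c_S^2p^2]\,dt\le\mathbb E\chi+\tfrac12\,\mathbb E\big|\omega\chi'+\tfrac12\chi''\big|\le\frac1k+\frac{C(1+\omega)}{\ell},$$

with $C$ an absolute constant. Take $N$ large enough that the right side is at most $2/k$. Cauchy–Schwarz and Lemma 1 then give

$$2\mathcal T\le\big(k^{1/2}\cdot2/k\big)^{1/2}=\sqrt2\,k^{-1/4}.$$

For $k$ large, this proves (i).

Finally, by (ii) and the common stationary distribution, the global value of a local map has the same average $g\in[0,\infty]$ over $\mathcal A$ as over $\mathcal B$. If $g\le1$, some member of $\mathcal A$ has global value at most $1$. Otherwise some member of $\mathcal B$ has global value above $1$. ∎

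## D Proof of Proposition 1

Put $U=y_1^2+y_2^2+(y_3-\rho-\sigma)^2$. The generator $\mathcal L$ of the Lorenz system satisfies $\mathcal LU^n\le C_n-\delta_nU^n$ for every $n\geq1$, with $\delta_n>0$. So a stationary solution exists and (H) holds. The formula for $\mathcal R_{j\to[j]}$ and the upper bound are then Corollary 1 and Theorem 3. We prove the strict inequality, dropping the index $j$.

The drift is affine in the source, with coefficients that depend only on the other two variables. Given $y(0)$ and the path of those variables, the source is therefore Gaussian with variance $\nu p(t)$, where

$$\dot p=1-2\alpha p-q(t)p^2,\qquad p(0)=0. \tag{D1}$$

For bounded coefficients this is the conditionally Gaussian filter (Liptser and Shiryaev, 2001, Chapter 12). Our case follows by truncating the coefficients outside a ball in the observed variables, since the exit time from that ball is observable. Thus $\operatorname{tr}M_0(t)=\mathbb E[q(t)p(t)]$.

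Extend $y$ to negative times, and start (D1) from zero at time $-T$. As $T\to\infty$, the solutions increase to a solution $p(t)\in(0,1/(2\alpha)]$ that is jointly stationary with $y$. By Lemma 1, $2\mathcal T=\mathbb E[qp]$.

For every continuous $\psi$, stationarity of a primitive of $\psi$ evaluated at $p(t)$ gives

$$\mathbb E\big[\psi(p)(1-2\alpha p-qp^2)\big]=0 .$$

So $\bar q=\mathbb E[q\mid p]$ satisfies $\bar qp^2+2\alpha p=1$, which implies $\bar qp=\sqrt{\alpha^2+\bar q}-\alpha$. By Jensen's inequality,

$$2\mathcal T=\mathbb E\sqrt{\alpha^2+\bar q}-\alpha\ \ge\ \mathbb E\sqrt{\alpha^2+q}-\alpha=\mathcal R .$$

Equality would require $q=\bar q$ almost surely. Then $\dot p\equiv0$, so $q(t)=(1-2\alpha p)/p^2$ would be constant in time. This is impossible, because each $q_j$ has nonzero quadratic variation when $\nu>0$. ∎
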